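\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,adjustbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\vac}{\varnothing}

\title{Quantum Sample-to-Query Lifting by a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
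Quantum sample-to-query lifting, in the form proved by Tang, Wright, and Zhandry (2025) and applied by Chen, Wang, and Zhang (2025), states that queries to a state-preparation oracle and its inverse are at most quadratically more powerful than samples for testing a quantum state.
In this paper, we give a short proof from first principles.
The samples are scattered over an array of mostly empty cells, and each query is replaced by a fixed interaction with the array.
One variance computation bounds the error.
The proof needs none of the three ingredients of the known argument: the random purification channel, the circuit that gives the copies a common phase reference, and the simulation of reflections from copies.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Quantum sample-to-query lifting turns lower bounds on the number of samples of a quantum state into lower bounds on the number of oracle queries.
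It was introduced in \cite{WZ25} for block-encodings, and was extended in \cite{TWZ25} to the following input model \cite{GL20}.

\begin{definition}[Purified quantum query access] \label{def:access}
An oracle for a state $\rho$ on a system $\mathsf{A}$ is any unitary $U$, acting on $\mathsf{A}$ and some system $\mathsf{B}$, for which $U\ket{0}_{\mathsf{AB}}$ is a purification of $\rho$.
Each use of $U$ or $U^\dag$, with or without a control, counts as one query.
\end{definition}

Let $\calP = (\calP^{\textup{yes}}, \calP^{\textup{no}})$ be a promise problem for quantum state testing, that is, two disjoint sets of states on $\mathsf{A} = \mathbb{C}^d$.
A tester must tell, with probability at least $2/3$, which set contains the input $\rho$.
We write $\mathsf{S}(\calP)$ for the least number of samples of $\rho$ that suffice, and $\mathsf{Q}(\calP)$ for the least number of queries that suffice whichever oracle for $\rho$ is supplied.
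The circuit of a query tester may depend on the dimension of $\mathsf{B}$.

The following is the main theorem of Chen, Wang, and Zhang \cite[Theorem 1.1]{CWZ25}, who take it from \cite[Theorem 1.5]{TWZ25} and derive dozens of complexity bounds from it.

\begin{theorem}[Quantum sample-to-query lifting] \label{thm:main}
Every promise problem $\calP$ for quantum state testing satisfies
\[
\mathsf{Q}(\calP) = \Omega\left(\sqrt{\mathsf{S}(\calP)}\right).
\]
\end{theorem}

The proof in \cite{TWZ25} converts the samples three times.
\begin{enumerate}
\item \emph{Random purification.}
Copies of $\rho$ become copies of a single random purification $\ket{\psi}$.
This was done in \cite[Lemma 2.11]{TWZ25} by Schur--Weyl duality, following related results in \cite{SW22,CWZ24}.
An approximate version, based on coherent symmetrization and compressed oracles, was found independently in \cite{AG25}.
A much shorter exact construction was later given in \cite{GML25}; see also \cite{WW25,LT26}.

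\item \emph{Phase reference.}
Copies of $\ket{\psi}$ become copies of $(e^{i\theta}\ket{0}\ket{0} + \ket{1}\ket{\psi})/\sqrt{2}$, all with the same random $\theta$.
This is \cite[Lemma 2.3]{TWZ25}, which goes back to \cite{Kre21,GZ25}.

\item \emph{Reflection.}
These copies are used to approximate the reflection about their state, which is an oracle for $\rho$.
One can use density matrix exponentiation \cite{LMR14,KLL+17} or the symmetric subspace \cite{ARU14,JLS18}.
\end{enumerate}
The simplest prior proof that we know is this chain, with \cite{GML25} as its first step.
A different simulator was recently given in \cite{Gol26}, for forward queries only.

In this paper, we prove Theorem~\ref{thm:main} without these conversions, in the explicit form $\mathsf{Q}(\calP) \geq \sqrt{\mathsf{S}(\calP)}/80$.

\subsection{Spotlight}

The first two conversions are trivial for one sample.
Their whole difficulty is to make many samples \emph{agree} on the purification and on the phase, because the third conversion takes identical copies.
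Our observation is that a query can be simulated without this agreement.

Take $n^2$ cells and fill each independently, with probability $1/n$, with a sample and a maximally mixed register.
As it stands, this array is exactly a mixture of product states
\[
\bigotimes_{j=1}^{n^2} \left( \sqrt{1-1/n}\, \ket{\vac} + \sqrt{1/n}\, \ket{\psi_j} \right),
\]
where $\ket{\vac}$ denotes an empty cell and the $\ket{\psi_j}$ are \emph{independent} random purifications of $\rho$.
Consider the interaction that moves the content of cell $j$ into the query register with the label $j$, or moves it back, summed over $j$.
Suitably normalized, its mean in such a product state rotates $\ket{0}$ to $\frac1n \sum_j \ket{\psi_j}\ket{j}$, which is again a purification of $\rho$.
Its variance is a sum over the cells and is $O(1/n)$.
Hence $q$ queries are simulated with error $O(q/\sqrt{n})$ from about $n$ samples.
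Table~\ref{tab:compare} compares this with the earlier routes.

\begin{table}[!htp]
\centering
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}.} \label{tab:compare}
\adjustbox{max width=\textwidth}{
\begin{tabular}{cccc}
\toprule
Proof & Common Purification & Common Phase & Simulating a Query \\
\midrule
\cite{TWZ25} & Schur--Weyl duality & Counter circuit & Reflection from copies \\ \midrule
\cite{TWZ25} with \cite{AG25} & \begin{tabular}{c} Symmetrization, \\ compressed oracle \end{tabular} & Counter circuit & Reflection from copies \\ \midrule
\cite{TWZ25} with \cite{GML25} & \begin{tabular}{c} Square root of \\ a Haar average \end{tabular} & Counter circuit & Reflection from copies \\ \midrule
This Paper & \textbf{Not needed} & \textbf{Not needed} & Variance bound (Lemma~\ref{lem:variance}) \\
\bottomrule
\end{tabular}
}
\end{table}

\paragraph{Earlier ideas.}
The labelled superposition of independently randomized purifications is, up to the choice of randomization, the ensemble of Ananth and Goldin \cite[Theorem 1.1]{AG25}.
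They approximate many copies of this state by symmetrizing the samples, whereas we simulate its oracle directly.
Reservoirs of identical copies were used to simulate oracles in \cite{Zha24,GZ25}, and an array of mostly empty cells is also the data structure of compressed oracles \cite{Zha19}.
Replacing an interaction by its mean is the idea behind density matrix exponentiation \cite{LMR14} and the semiclassical limit of the Jaynes--Cummings model \cite{JC63}.
Viewing an incoherent source as a coherent one with an unknown phase is familiar from quantum optics \cite{Mol97}.
What is new, to our knowledge, is the simulator of Section~\ref{sec:simulator} and its analysis.

\paragraph{Scope.}
Section~\ref{sec:proof} proves Theorem~\ref{thm:main} in full, with inverse and controlled queries and with no logarithmic loss.
Its oracle has a purifying system of $\log_2 d + O(\log q)$ qubits.
The simulation theorem of \cite{TWZ25} contains further information that is not part of Theorem~\ref{thm:main}: it uses $O(q^2/\varepsilon)$ samples for error $\varepsilon$, and it allows any $\dim \mathsf{B} \geq 2d$.
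We recover both as supplements, the second by borrowing the argument of \cite{GML25}.
We do not reprove the gate count in \cite{TWZ25} or its refinement of $\dim \mathsf{B}$ for states of low rank.

\subsection{Organization of this paper}

Section~\ref{sec:proof} is the entire proof of Theorem~\ref{thm:main}.
Section~\ref{sec:supplements} contains the two supplements, and Section~\ref{sec:discussion} raises some questions.

\section{Proof of the Lifting Theorem} \label{sec:proof}

Fix an integer $n \geq 2$.
Below, $a, b, i$ range over $\mathbb{Z}_d$ and $j$ ranges over $\{1, \dots, n^2\}$.
Let $\mathsf{B}$ be any system of dimension at least $dn^2+1$, and name $dn^2$ of its basis vectors other than $\ket{0}$ as $\ket{b,j}$.
Thus $\ket{0}_{\mathsf{AB}}$ is orthogonal to every $\ket{a,b,j}_{\mathsf{AB}}$.
Fix a $q$-query tester for this $\mathsf{B}$.
By deferring measurements, we take it to be a unitary circuit on $\mathsf{AB}$ and a workspace $\mathsf{W}$, started in a pure state and followed by a measurement.

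\subsection{The simulator} \label{sec:simulator}

The simulator has $n^2$ cells $\mathsf{C}_j$, each with Hilbert space $\mathbb{C}\ket{\vac} \oplus (\mathbb{C}^d \otimes \mathbb{C}^d)$.
Define
\[
L_j = \sum_{a,b} \ketbra{a,b,j}{0}_{\mathsf{AB}} \otimes \ketbra{\vac}{a,b}_{\mathsf{C}_j},
\qquad
D_j = L_j - L_j^\dag,
\qquad
G = \frac{1}{\sqrt{n-1}} \sum_j D_j.
\]
The operator $G$ is anti-Hermitian and does not depend on $\rho$.
The simulator has two steps.
\begin{enumerate}
\item Mark each cell independently with probability $1/n$.
Prepare each marked cell in the state $\rho \otimes I/d$, using one sample, and each other cell in the state $\ket{\vac}$.
\item Run the tester with the unitary $e^{\pi G/2}$ in place of its oracle.
The same cells serve all queries.
\end{enumerate}

\subsection{The oracle being simulated} \label{sec:oracle}

The objects defined here occur only in the analysis.
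Let $\rho = \sum_i \lambda_i \ketbra{v_i}{v_i}$ be a spectral decomposition.
Choose signs $s_{j,i} \in \{\pm 1\}$ and shifts $k_j \in \mathbb{Z}_d$ uniformly and independently, and put
\[
\ket{\psi_j} = \sum_i s_{j,i} \sqrt{\lambda_i}\, \ket{v_i} \ket{i + k_j},
\qquad
\ket{\phi_j} = \alpha \ket{\vac} + \beta \ket{\psi_j},
\qquad
\ket{\Phi} = \bigotimes_j \ket{\phi_j},
\]
where $\alpha = \sqrt{1-1/n}$ and $\beta = \sqrt{1/n}$.
Averaging over the signs removes all cross terms, and averaging over the shift makes the second register maximally mixed:
\[
\E \ketbra{\phi_j}{\phi_j} = \left(1 - \frac1n\right) \ketbra{\vac}{\vac} + \frac1n\, \rho \otimes \frac{I}{d}.
\]
By independence, the state prepared in Step 1 is exactly $\E \ketbra{\Phi}{\Phi}$.
It therefore suffices to analyze Step 2 with the cells in a fixed state $\ket{\Phi}$.
For this $\ket{\Phi}$, define on $\mathsf{AB}$
\[
\ket{\psi} = \frac1n \sum_j \ket{\psi_j, j},
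\qquad
\bar{G} = \ketbra{\psi}{0} - \ketbra{0}{\psi},
\qquad
U = e^{\pi \bar{G}/2}.
\]
Every $\ket{\psi_j}$ purifies $\rho$ and the $n^2$ labels are orthogonal, so $\ket{\psi}$ purifies $\rho$.
The unitary $U$ is the quarter turn that takes $\ket{0}$ to the orthogonal vector $\ket{\psi}$.
Hence $U$ is an oracle for $\rho$.

\subsection{The variance bound}

\begin{lemma} \label{lem:variance}
For every vector $\ket{w}$ on $\mathsf{ABW}$,
\[
\norm*{(G - \bar{G}) \ket{w}\ket{\Phi}} \leq \frac{\norm{\ket{w}}}{\sqrt{n-1}}.
\]
\end{lemma}

\begin{proof}
The mean of $D_j$ in the state of its cell is the operator
\[
\bar{D}_j = \bra{\phi_j} D_j \ket{\phi_j} = \alpha\beta \bigl( \ketbra{\psi_j,j}{0} - \ketbra{0}{\psi_j,j} \bigr)
\]
on $\mathsf{AB}$.
Since $\alpha\beta = \sqrt{n-1}/n$, we have $\sqrt{n-1}\,(G - \bar{G}) = \sum_j (D_j - \bar{D}_j)$.
In the vector $(D_j - \bar{D}_j)\ket{w}\ket{\Phi}$, cell $j$ is orthogonal to $\ket{\phi_j}$, while every other cell is unchanged.
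These vectors are thus pairwise orthogonal, and the variances add:
\begin{equation} \label{eq:add}
\norm[\Big]{\sum_j (D_j - \bar{D}_j) \ket{w}\ket{\Phi}}^2
= \sum_j \bra{w} \Bigl( \bra{\phi_j} D_j^\dag D_j \ket{\phi_j} - \bar{D}_j^\dag \bar{D}_j \Bigr) \ket{w}.
\end{equation}
Let $\Pi_j = \sum_{a,b} \ketbra{a,b,j}{a,b,j}$.
As $L_j^2 = 0$,
\[
D_j^\dag D_j = L_j^\dag L_j + L_j L_j^\dag = \ketbra{0}{0} \otimes (I - \ketbra{\vac}{\vac}) + \Pi_j \otimes \ketbra{\vac}{\vac}.
\]
Also, $\bar{D}_j^\dag \bar{D}_j = \alpha^2\beta^2 (\ketbra{0}{0} + \ketbra{\psi_j,j}{\psi_j,j}) \geq \alpha^2\beta^2 \ketbra{0}{0}$.
So the $j$-th operator on the right of \eqref{eq:add} is at most
\[
\beta^2 \ketbra{0}{0} + \alpha^2 \Pi_j - \alpha^2\beta^2 \ketbra{0}{0} = \frac{1}{n^2} \ketbra{0}{0} + \alpha^2 \Pi_j.
\]
Summing over the $n^2$ cells gives $\ketbra{0}{0} + \alpha^2 \sum_j \Pi_j$, which is at most $I$ because the projectors are mutually orthogonal.
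\end{proof}

\subsection{From one query to many}

What remains is the usual hybrid argument \cite{BBBV97} and a count of the samples.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q = \mathsf{Q}(\calP)$.
If $q = 0$ then $\mathsf{S}(\calP) = 0$, so assume $1 \leq q < \infty$.
A true query and its replacement are $e^Y$ and $e^X$, respectively, where
\[
Y = \frac{\pi}{2}\, Z \otimes \bar{G}, \qquad X = \frac{\pi}{2}\, Z \otimes G.
\]
Here $Z = \pm I$ for a query to $U^{\pm 1}$, and $Z = \pm\ketbra{1}{1}$ on the control qubit for a controlled query.
Differentiating $e^{(1-t)X} e^{tY}$ gives
\[
e^X - e^Y = \int_0^1 e^{(1-t)X} (X - Y)\, e^{tY} \, dt.
\]
The exponentials are unitary, and $e^{tY}$ does not act on the cells.
Hence, by Lemma~\ref{lem:variance}, every unit vector $\ket{w}$ satisfies
\begin{equation} \label{eq:one}
\norm*{(e^X - e^Y) \ket{w}\ket{\Phi}} \leq \delta, \qquad \text{where } \delta = \frac{\pi}{2\sqrt{n-1}}.
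\end{equation}

Start from the tester run with $U$, and replace its queries one at a time, from the last to the first.
The query being replaced is preceded only by true queries, so it acts on a state of the form $\ket{w}\ket{\Phi}$.
By \eqref{eq:one}, the final state moves by at most $q\delta$ in total.
The trace distance between pure states is at most their Euclidean distance, and the tester is correct on $U$ with probability at least $2/3$.
So the simulator is correct with probability at least $2/3 - q\delta$ for every $\ket{\Phi}$, and hence on the mixture prepared in Step 1.

The number of marked cells has mean $n$ and variance $n-1$.
By Chebyshev's inequality, it exceeds $2n$ with probability at most $1/n$.
In that event, let the simulator answer arbitrarily without taking any samples.
For $n = 625q^2 + 1$, it now uses at most $2n$ samples and is correct with probability at least
\[
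\frac23 - \frac{\pi}{50} - \frac{1}{626} > \frac35.
\]
The majority of five independent runs is correct with probability at least $2133/3125 > 2/3$.
Therefore $\mathsf{S}(\calP) \leq 10n \leq (80q)^2$.
\end{proof}

\section{Supplements} \label{sec:supplements}

Neither result in this section is needed for Theorem~\ref{thm:main}.

\subsection{Dependence on the simulation error}

For pure states, a simulation of $q$ queries to error $\varepsilon$ with $O(q^2/\varepsilon^2)$ samples was given in \cite{GZ25}.
It was improved to $O(q^2/\varepsilon)$ samples, for all states, in \cite{TWZ25}.
Our simulator already achieves the latter bound, because its first-order error is orthogonal to $\ket{\Phi}$.

\begin{proposition} \label{prop:error}
For any $q$-query circuit, the output state of the simulator, limited to $2n$ samples as above, is within trace distance $\frac{\pi^2 q^2}{2(n-1)} + \frac1n$ of the circuit's output averaged over the random oracle $U$ of Section~\ref{sec:oracle}.
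\end{proposition}

\begin{proof}
Fix $\ket{\Phi}$ and let $P = I \otimes \ketbra{\Phi}{\Phi}$.
Since $\bar{G}$ is the mean of $G$, we have $P(X-Y)P = 0$.
Taking adjoints in Lemma~\ref{lem:variance} gives $\norm{P(X-Y)} \leq \delta$.

Let each query run continuously for one unit of time, with the other gates instantaneous.
Let $T(t)$ and $\widetilde{T}(t)$ be the true and simulated evolutions up to time $t \in [0,q]$.
Let $\xi = P\xi$ be the initial vector, and put $\eta(t) = T(t)^\dag \widetilde{T}(t) \xi - \xi$.
The function $\eta$ is continuous, and the hybrid argument above gives $\norm{\eta(t)} \leq \delta t$.
During a query,
\[
\eta' = T^\dag (X - Y)\, T\, (\xi + \eta).
\]
As $T$ commutes with $P$, the term containing $\xi$ is annihilated by $P$.
Thus $\norm{P\eta'(t)} \leq \delta^2 t$, and $\norm{P\eta(q)} \leq \delta^2 q^2/2$.
For any $0 \leq M \leq I$ on $\mathsf{ABW}$, we have $M\xi = PM\xi$.
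So at time $q$,
\[
\abs*{(\xi+\eta)^\dag M (\xi+\eta) - \xi^\dag M \xi} \leq 2\norm{P\eta} + \norm{\eta}^2 \leq 2\delta^2 q^2 = \frac{\pi^2 q^2}{2(n-1)}.
\]
Since $T(q)$ acts only on $\mathsf{ABW}$, this bounds the trace distance between the two outputs.
Average over $\ket{\Phi}$, and add $1/n$ for the limit on the samples.
\end{proof}

\subsection{A prescribed purifying system}

One may alter Definition~\ref{def:access} by promising the tester a particular small $\mathsf{B}$.
Lifting was shown in \cite{TWZ25} to hold in this variant whenever $\dim \mathsf{B} \geq 2d$.
There is then no room for the labels, so we make the cells agree by the construction of \cite{GML25}.
Applied with a block-diagonal symmetry (cf.\ \cite{WW25}), it aligns the purification and the phase at once.

\begin{proposition} \label{prop:small}
If a $q$-query tester solves $\calP$ for all oracles with one fixed system $\mathsf{B}$ of dimension at least $d+1$, then $\mathsf{S}(\calP) = O(q^2)$.
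\end{proposition}

\begin{proof}
Assume $q \geq 1$ and use $m = 2500q^2$ cells.
Each now has two registers $\mathbb{C}\ket{\vac} \oplus \mathbb{C}^d$, and its empty state is $\ket{\vac,\vac}$.
For a Haar-random unitary $V$ on $\mathbb{C}^d$, put
\[
\ket{\gamma_V} = \ket{\vac,\vac} + \sum_a \ket{a} \otimes V\ket{a},
\qquad
R = \E \ketbra{\gamma_V}{\gamma_V}^{\otimes m},
\qquad
\tau = \frac{1 \oplus \rho}{2}.
\]
The partial trace of $R$ over the second registers is $I$, so $\Lambda(\sigma) = \sqrt{R}\,(\sigma \otimes I)\sqrt{R}$ is a channel.
For unitary $W$, we have $((1 \oplus W) \otimes I)\ket{\gamma_V} = \ket{\gamma_{VW^{\mathsf{T}}}}$, so $R$ commutes with $(1 \oplus W)^{\otimes m} \otimes I$.
Taking $W = \rho^{\mathrm{i}t}$ for all real $t$ shows that $R$ commutes with $\tau^{\otimes m} \otimes I$ when $\rho$ is invertible.
By continuity, this holds for all $\rho$.
Hence
\[
\Lambda(\tau^{\otimes m}) = \E \ketbra{\phi_V}{\phi_V}^{\otimes m},
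\qquad
\ket{\phi_V} = (\sqrt{\tau} \otimes I)\ket{\gamma_V} = \frac{\ket{\vac,\vac} + \ket{\psi_V}}{\sqrt{2}},
\]
where $\ket{\psi_V} = \sum_a \sqrt{\rho}\ket{a} \otimes V\ket{a}$ purifies $\rho$.
Preparing this state takes at most $m$ samples.

Give all cells the same label: let $L_j = \sum_{a,b} \ketbra{a,b,1}{0} \otimes \ketbra{\vac,\vac}{a,b}_{\mathsf{C}_j}$, $D_j = L_j - L_j^\dag$, and $G = \frac{2}{m} \sum_{j=1}^m D_j$.
In the state $\ket{\Phi} = \ket{\phi_V}^{\otimes m}$, the mean of $G$ is $\bar{G} = \ketbra{\psi_V,1}{0} - \ketbra{0}{\psi_V,1}$, and $e^{\pi\bar{G}/2}$ is an oracle for $\rho$.
Since $\norm{D_j} \leq 1$, identity \eqref{eq:add} gives $\norm{(G - \bar{G})\ket{w}\ket{\Phi}} \leq 2/\sqrt{m}$ for unit vectors $\ket{w}$.
The hybrid argument then bounds the total error by $\pi q/\sqrt{m} = \pi/50$, and the majority of five runs solves $\calP$.
\end{proof}

\section{Discussion} \label{sec:discussion}

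We have shown that independent samples, placed sparsely in an array, drive a state-preparation oracle without any preprocessing.
This reduces quantum sample-to-query lifting to the additivity of variance.
We end with two questions about the method.

\begin{enumerate}
\item Can the simulator run in time nearly linear in the number of samples?

The array has $n^2$ cells, but only about $n$ are occupied.
A compressed representation in the style of \cite{Zha19} might exploit this.

\item How small can $\mathsf{B}$ be when the cells are independent?

Section~\ref{sec:proof} uses dimension $O(dq^4)$.
Proposition~\ref{prop:small} reaches $d+1$, but only by correlating the cells.
\end{enumerate}

\end{document}
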